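# A Dini Criterion for the Linear Decay of Observable Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the $\kappa$-observable diameter of an mm-space is comparable to $1-\kappa$ as $\kappa\to1$. This happens exactly when a Lipschitz function pushes the measure forward to the uniform measure on an interval. We prove a dimension-free estimate showing that a Dini condition on the $1/2$-observable diameters of subsets is sufficient. In particular, it happens for a doubling space whose $r$-balls have measure $O(r\varphi(r))$, provided that $\varphi(r)$ and $r/\varphi(r)$ are non-decreasing and $\int_0^1\varphi(r)\,dr/r<\infty$. For every such $\varphi$ with divergent integral, we give a counterexample on the unit square.

## 1. Introduction

In Gromov's geometry of metric measure spaces [4], a space is studied through the distributions of its 1-Lipschitz functions. An *mm-space* is a complete separable metric space $X$ carrying a fully supported Borel probability measure $\mu_X$. For a Borel probability measure $\nu$ on $\mathbb R$, let $\operatorname{PartDiam}(\nu;\alpha)$ be the infimum of the lengths of intervals of measure at least $\alpha$. The *observable diameter* of $X$ is
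$$\operatorname{ObsDiam}(X;-\kappa):=\sup\{\operatorname{PartDiam}(f_*\mu_X;1-\kappa)\mid f\in\operatorname{Lip}_1(X)\},$$
where $\operatorname{Lip}_1(X)$ is the set of real 1-Lipschitz functions on $X$.

Ozawa and Shioya [9] studied this invariant under limits of the space, and Kitabeppu and Nishida [7] under limits of the target, which is called the screen. In completing the proof in [9], Yokota [13] showed that a screen of length $2R/(1-\kappa)$ suffices to detect a $\kappa$-observable diameter of size $R$. He also showed that this length is asymptotically optimal as $\kappa\to1$.

This suggests putting $R=\operatorname{ObsDiam}(X;-\kappa)$ and asking the following question. *For which spaces does the resulting screen keep a positive length as $\kappa\to1$?* The question has an elementary reformulation.

**Proposition 1.1.** *For every mm-space $X$, the limit*
$$L(X):=\lim_{\kappa\to1-}\frac{\operatorname{ObsDiam}(X;-\kappa)}{1-\kappa}$$
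*exists and is finite. It is the largest $L\ge0$ for which some $f\in\operatorname{Lip}_1(X)$ pushes $\mu_X$ forward to the uniform probability measure on $[0,L]$.*

Our main theorem estimates $L(X)$ using only the parameter $\kappa=1/2$. Give each Borel set $A\subset X$ of positive measure the normalized restriction of $\mu_X$, and define
$$\theta_X(m):=\sup\left\{\frac{\mu_X(A)}{\operatorname{ObsDiam}(A;-1/2)}\ \middle|\ 0<\mu_X(A)\le m\right\}.$$
We use the conventions $\sup\emptyset=0$ and $1/0=\infty$.

**Theorem 1.2.** *There is a universal constant $C$ such that every mm-space $X$ satisfies*
$$\frac12\,\theta_X(1)\le\frac1{L(X)}\le C\left(\theta_X(1)+\int_0^1\theta_X(m)\,\frac{dm}m\right).$$

No assumption on dimension is made. A metric space is *doubling* if every ball is covered by a bounded number of balls of half the radius. For such spaces we obtain a sharp criterion in terms of the closed balls $B(x,r)$.

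**Theorem 1.3.** *Let $\varphi\colon(0,1]\to(0,\infty)$ be such that $\varphi(r)$ and $r/\varphi(r)$ are non-decreasing. Consider the condition that, for some $K>0$,*
$$\mu_X(B(x,r))\le Kr\varphi(r)\qquad(x\in X,\ 0<r\le1).\tag{1.1}$$

1. *If $\int_0^1\varphi(r)\,dr/r<\infty$, then $L(X)>0$ for every doubling mm-space satisfying (1.1).*
2. *If $\int_0^1\varphi(r)\,dr/r=\infty$, then some absolutely continuous probability measure on the Euclidean square $[0,1]^2$ defines an mm-space with (1.1) and $L(X)=0$.*

For instance, the growth bound $Kr/\log^p(e/r)$ forces $L(X)>0$ on doubling spaces exactly when $p>1$. The spaces in (2) have $\theta_X(1)<\infty$, so the integral in Theorem 1.2 cannot be omitted.

We know of three closely related lines of work. For compactly supported measures in the plane, the Dini condition implies finite 1-energy, and Kaufman's argument [5] gives linear projections with square-integrable density. The positivity of $L(X)$ requires a bounded density. Keleti, Máthé and Zindulka [6] mapped every compact metric space of Hausdorff dimension greater than one onto an interval by a Lipschitz function. They use an ultrametric subset supplied by Mendel and Naor [8], which gives no control of a prescribed measure outside that subset. Finally, the analogue of our question for graphs compares bandwidth with local density. Feige [3] and Rao [12] proved such comparisons up to powers of the logarithm of the number of vertices, and the trees of [1, 2] show that an unbounded loss is unavoidable. Estimates with an unbounded loss do not give $L(X)>0$. Theorem 1.2 controls the whole measure at all scales with one constant.

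## 2. Preliminaries

We write $|V|$ for the Lebesgue measure of $V\subset\mathbb R$ and $\chi_V$ for its indicator function. If $V$ is an interval, $kV$ is the concentric interval of length $k|V|$. We abbreviate $\mu=\mu_X$ and $\theta=\theta_X$.

**Lemma 2.1.** *Let $f_j\in\operatorname{Lip}_1(X)$, $\delta_j\to0+$ and $L_j\to L\in(0,\infty)$. Suppose that $(f_j)_*\mu(V)\le\delta_j/L_j$ for every interval $V$ of length $\delta_j$. Then some 1-Lipschitz function pushes $\mu$ forward to the uniform measure on $[0,L]$.*

*Proof.* Normalize the $f_j$ to vanish at a fixed point. By separability, a subsequence converges pointwise to some $f\in\operatorname{Lip}_1(X)$. For a bounded open interval $V$, we have $f_*\mu(V)\le\liminf(|V|+\delta_j)/L_j=|V|/L$. The distribution function $F$ of $f_*\mu$ is therefore $1/L$-Lipschitz, and $L\cdot F\circ f$ is the required function. ∎

*Proof of Proposition 1.1.* Put $D(\alpha)=\operatorname{ObsDiam}(X;-(1-\alpha))$. If the uniform measure on $[0,L]$ is a 1-Lipschitz image of $\mu$, then $D(\alpha)\ge L\alpha$ for all $\alpha\in(0,1)$. In particular, $L\le2D(1/2)<\infty$.

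Conversely, let $L>0$ be a real number with $L\le\limsup_{\alpha\to0}D(\alpha)/\alpha$. There are $\alpha_j\to0$, $L_j\to L$ and $f_j\in\operatorname{Lip}_1(X)$ with $\operatorname{PartDiam}((f_j)_*\mu;\alpha_j)>L_j\alpha_j$. Lemma 2.1 with $\delta_j=L_j\alpha_j$ realizes the uniform measure on $[0,L]$. The two implications prove the proposition. ∎

**Definition 2.2** (Cut). A *cut* of *width* $w>0$ of a Borel set $A$ is given by a function $p\in\operatorname{Lip}_1(X)$. Its *sides* are $A_1=A\cap\{p<w\}$ and $A_2=A\cap\{p>0\}$. Its *cost* is $c=\mu(A_1\cap A_2)$, so that $\mu(A_1)+\mu(A_2)=\mu(A)+c$.

**Lemma 2.3.** *Let $m=\mu(A)>0$ and $2\theta(m)w\le m$. Then $A$ has a cut of width $w$ and cost at most $2\theta(m)w$ whose sides have measure at most $3m/4$.*

*Proof.* Put $s=m/(2\theta(m))\ge w$. Choose $p\in\operatorname{Lip}_1(X)$ whose distribution on $A$ has $1/2$-partial diameter at least $s$. Let $u$ be the least and $v$ the greatest number for which $A\cap\{p\le u\}$ and $A\cap\{p\ge v\}$ have measure at least $m/4$.

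The set $A\cap\{u\le p\le v\}$ has measure at least $m/2$, so $v-u\ge s$. The interval $(u,v)$ carries mass at most $m/2$ and contains at least $s/(2w)$ disjoint open intervals of length $w$. One of them carries mass at most $mw/s$. Subtract its left endpoint from $p$. ∎

For a finite Borel measure $\nu$ on $\mathbb R$ and $\omega>0$, let $U(\nu,\omega)$ be the union of all bounded open intervals $V$ with $\nu(V)>\omega|V|$. The following is the usual weak-type maximal inequality.

**Lemma 2.4.** *Every component $U_0$ of $U(\nu,\omega)$ satisfies $|U_0|\le2\nu(U_0)/\omega$. Every compact interval $V\not\subset U(\nu,\omega)$ satisfies $\nu(V)\le\omega|V|$.*

*Proof.* A compact subset of $U_0$ is covered by finitely many of the defining intervals, and a minimal such cover has multiplicity at most two. For the second assertion, approximate $V$ by open intervals containing it. ∎

The next lemma uses a random sum of bump functions, as in [12].

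**Lemma 2.5.** *For a doubling metric space $X$, there is $c_X>0$ with the following property. If a Borel probability measure $\nu$ gives mass at most $1/8$ to every ball of radius $r$, then $\operatorname{PartDiam}(f_*\nu;1/2)\ge c_Xr$ for some $f\in\operatorname{Lip}_1(X)$.*

*Proof.* Let $z$ range over a maximal $r/4$-separated set, and put $b_z=(r/2-d_X(\cdot,z))_+$. At most $k$ of these functions are non-zero at any point, where $k$ depends only on the doubling constant. For independent uniform variables $\xi_z\in[0,1]$, the function $f=(2k)^{-1}\sum_z\xi_zb_z$ is 1-Lipschitz.

If $d_X(x,y)>r$, some $z$ has $b_z(x)\ge r/4$ and $b_z(y)=0$. Hence $|f(x)-f(y)|\le s:=r/(256k)$ with probability at most $1/16$. For some choice of the $\xi_z$, the pairs with $|f(x)-f(y)|\le s$ thus have $\nu\otimes\nu$-measure at most $3/16<1/4$. No interval of length $s$ can then have $f_*\nu$-measure at least $1/2$. ∎

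## 3. Counterexample

**Example 3.1.** Let $\varphi$ be as in Theorem 1.3(2), normalized by $\varphi(1)=1$.

We first define a planar tree $T_n$. Start from $[0,1]$, and let the children of an interval be its first, third and fifth fifths. To an interval $J$ assign the point $(\text{midpoint of }J,\ |J|)$. Join it by segments to the points assigned to its children, and continue for $n$ generations. The edges leaving an interval $J$ of generation $k$ lie in $J\times[5^{-k-1},5^{-k}]$ and have length between $5^{-k-1}$ and $5^{-k}$. The subtree below $J$ has length at most $8|J|$.

The length of $T_n$ in a ball of radius $r$ is at most $Cr$. To see this, we may assume $r<1$ and choose $j\ge0$ with $r<5^{-j}\le5r$. The ball meets at most three subtrees of generation $j$. It meets at most two of the horizontal strips of earlier generations, and at most nine edges in each.

We claim that for every continuous function $f$ on $T_n$, there are $t\in f(T_n)$ and $n$ disjoint arcs, each containing a whole edge and a point where $f=t$. This is the classical three-branch argument (see [10]). The case $n=0$ is trivial. By induction, the three subtrees below the root give values $t_1\le t_2\le t_3$. Join a point of value $t_1$ in the first subtree to a point of value $t_3$ in the third. This arc avoids the second subtree and attains $t_2$, which proves the claim.

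For $i\ge1$, put $n_i=16^i$, $d_i=5^{-n_i/4}$ and $w_i=5^{-3n_i}$. Divide $[0,1]^2$ into squares of side $d_i$, and place a copy of $5^{-n_i}T_{n_i}$ at the lower left corner of each. Let $\mu_i$ be $\varphi(w_i)$ times the length measure on these copies, averaged over all translations in $[0,w_i]^2$. It is absolutely continuous, and
$$\mu_i(B(x,r))\le C\varphi(w_i)\cdot\begin{cases}r^2/w_i,&r\le w_i,\\ r,&w_i\le r\le d_i,\\ 5^{-n_i/2}r,&d_i\le r\le1.\end{cases}\tag{3.1}$$

Let $\mathcal I=\{i\mid\varphi(w_i)\ge32^{-i}\}$. We have $\int_{w_{i+1}}^{w_i}\varphi(r)\,dr/r\le Cn_i\varphi(w_i)$, while $n_i\varphi(w_i)<2^{-i}$ for $i\notin\mathcal I$. Therefore
$$\sum_{i\in\mathcal I}n_i\varphi(w_i)=\infty.\tag{3.2}$$

Set $\mu=\sum_{i\in\mathcal I}\mu_i$. The ranges $[w_i,d_i]$ are disjoint. The numbers $\varphi(w_i)/w_i$ at least double at each step along $\mathcal I$, and they are at most $\varphi(r)/r$ when $r\le w_i$. Summing (3.1) gives $\mu(B(x,r))\le Cr\varphi(r)$. Thus $\mu$ is finite and has full support, and its normalization satisfies (1.1).

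Suppose that a 1-Lipschitz function $f$ makes the density of $f_*\mu$ bounded by $\Lambda$. Fix a large $i\in\mathcal I$, and apply the claim to any one of the copies used for $\mu_i$. If $|f-t|\le10w_i$ on one of the arcs, then the translates of an edge are mapped into an interval of length $24w_i$. This gives $32^{-i}5^{-2n_i}\le24\Lambda w_i$, which is false for large $i$.

Hence the images of at least half of the arcs contain the same one of $[t-10w_i,t]$ and $[t,t+10w_i]$. Translation changes $f$ by at most $2w_i$. Consequently, the image of the copy contains an interval $V_i$ of length $6w_i$ on which $f_*\mu_i$ has density at least $n_i\varphi(w_i)/2$.

For the next index $i'\in\mathcal I$, use the copy in a grid square containing a point mapped to the midpoint of $V_i$. This square has diameter less than $w_i$, so $V_{i'}\subset V_i$. The densities add on these nested intervals, contradicting (3.2). By Proposition 1.1, the normalized space has $L(X)=0$.

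## 4. Proof of Main Theorem

The construction cuts $X$ repeatedly and gives each part a subinterval of $[0,1]$. Across each cut, the function must climb from one subinterval to another, and the mass on the climb must also be spread out. We return the dense portions of that mass to the cutting procedure, which creates further climbs. The main task is to keep these climbs from accumulating over any point of $[0,1]$.

Fix
$$\eta=10^{-21},\quad\varepsilon=\eta^5,\quad\varepsilon_1=200\varepsilon/\eta,\quad M=10^9,\quad q=0.99.$$
The letter $C$ denotes universal constants, which may depend on these numbers. Until the end of the proof of Theorem 1.2, assume
$$\theta(1)+\int_0^1\theta(m)\,\frac{dm}m\le\varepsilon.\tag{4.1}$$
Since $\theta$ is non-decreasing, we have $\theta(0+)=0$ and
$$\sum_{k\ge0}\theta(\Lambda2^{-k})\le C\log\Lambda\qquad(\Lambda\ge3).\tag{4.2}$$
Embed $X$ isometrically in a Banach space. All functions below are defined on that space, and cuts are extended to it by McShane's formula.

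The *stage* of a generation $n\ge0$ is $i(n)=\lfloor\sqrt n\rfloor$. Put $\Theta_n=q^{i(n)}$ and $r_0=2$. Let $r_{n+1}$ be the largest integer power of $2$ with
$$r_{n+1}\le10^{-5}\eta2^{-n}r_n,\qquad\theta(10^9r_{n+1})\le\varepsilon\Theta_{n+1}.\tag{4.3}$$
The second inequality also holds for $r_0$ and $\Theta_0$.

**Lemma 4.1.** *We have $\sum_{i\ge0}q^i\log(1/r_{(i+1)^2+1})\le C$.*

*Proof.* Let $k_i$ be the number of integers $k\ge0$ with $\theta(10^92^{-k})>\varepsilon q^i$. Induction gives $\log_2(1/r_n)\le k_{i(n)}+Cn^2$. Exchanging the order of summation and using (4.2), we get $\sum_iq^ik_i\le100\varepsilon^{-1}\sum_k\theta(10^92^{-k})\le C$. ∎

Fix a perfect square $n_*\ge4$, and put $\delta=r_{n_*}$. We shall construct a 1-Lipschitz function into $[0,1]$ that sends mass at most $C\delta$ to every interval of length $\delta$.

To keep track of its possible values, we declare certain pairs $(x,t)\in X\times\mathbb R$ to be *recorded*. All pairs with $t\notin[0,1]$ are recorded from the outset. A function $g$ is *recorded on* $E$ if $(x,g(x))$ is recorded for almost every $x\in E$.

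**Definition 4.2** (Job, slab, gate). A *window* is an interval $I=[a,b]$ of length $\ell>0$.

A *job* is a Borel set $A\subset X$ with a window $I$. Its *rate* is $\mu(A)/\ell$. A *solution* is a 1-Lipschitz function into $I$ that is recorded on $A$.

A *slab* is a triple $(h,S,E)$, where $h$ is 1-Lipschitz, $S$ is a bounded open interval, and $E\subset X\cap h^{-1}(S)$ is Borel. We write
$$\rho=|S|,\qquad m=\mu(E),\qquad\nu=h_*(\mu|_E).$$
A *solution* with window $I$ is a 1-Lipschitz function $g$ into $I$ that equals $a$ on $\{h\le\inf S\}$, equals $b$ on $\{h\ge\sup S\}$, and is recorded on $E$.

A *gate* is a slab with a window satisfying $\rho=100\ell$, whose solution need only be recorded on $E\cap\{a<g<b\}$. Its *weight* is $m/\ell$.

A gate of weight zero is solved by a truncated affine function of $h$, and we disregard such gates. An object *reduces* to other objects if solutions of the latter yield a solution of the former.

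**Lemma 4.3.**

1. *Divide $S$ at finitely many points of $\nu$-measure zero, and divide $I$ into equally many windows in the same order. Then the slab reduces to the resulting slabs.*
2. *Let $E$ have a cut of width $w\ge200\ell$ and cost $c$. Then the slab reduces to $(h,S,E_1)$, $(h,S,E_2)$ and two gates of total weight at most $c/\ell$, all with window $I$. The same holds when the three slabs are gates.*
3. *Let $A$ have a cut of width $100\ell$ and cost $c$, and divide $I$ into a left window $I_1$ and a right window $I_2$. Then the job $(A,I)$ reduces to the jobs $(A_1,I_1)$, $(A_2,I_2)$ and a gate with window $I$ and weight $c/\ell$.*

*Proof.* (1) Use each solution on the inverse image of its own subinterval, and extend by constants. On a segment joining two given points, choose successive points at which $h$ takes the intervening division values. Adding the Lipschitz bounds between these points shows that the glued function is 1-Lipschitz.

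(2) Let $p$ be the cut and $g_1,g_2$ the solutions for the sides. Let $v_1,v_2$ solve the gates defined by $w-p$ and $p$, respectively, with interval $(0,100\ell)$ and the corresponding parts of $E$. These parts are disjoint subsets of $E_1\cap E_2$. Set
$$g=\max\{\min\{g_1,v_1\},\min\{g_2,v_2\}\}.$$
At every point, one of $v_1,v_2$ equals $b$. Thus $g$ has the correct boundary values.

Let $x\in E$, and suppose by symmetry that $v_1(x)=b$. Then $x\in E_1$. If $g(x)\ne g_1(x)$, then $v_2(x)>a$, so $x\in E_2$. If also $g(x)\ne g_2(x)$, then $g(x)=v_2(x)\in(a,b)$. In each case the value is recorded as required.

(3) Let $f_1,f_2$ solve the two jobs, and let $g$ solve the gate $(p,(0,100\ell),A_1\cap A_2)$. The function $\min\{\max\{f_1,g\},f_2\}$ equals $f_1$ on $\{p\le0\}$ and $f_2$ on $\{p\ge100\ell\}$. Wherever it differs from both, it equals $g$ and lies in $(a,b)$. ∎

A gate with $\delta\le\ell\le1$ has *generation* $n$ if $r_{n+1}\le\ell<r_n$. It is *light* if its weight is at most $\Theta_{n+1}$.

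**Lemma 4.4.** *A gate with $\delta\le\ell\le1$ and weight $\omega\le10^9$ reduces to finitely many light gates with the same window and total weight at most $3\omega$.*

*Proof.* Put $\Theta=\Theta_{n+1}$, and assume $\omega>\Theta$. By (4.3), Lemma 2.3 gives a cut of width $200\ell$ and cost at most $\Theta\ell/8$. Apply Lemma 4.3(2). The two additional gates are light, and the sides have weights in $[\omega/4,3\omega/4]$. Repeat until all sides are light.

If there are $k$ final sides, their total weight lies between $k\Theta/4$ and $\omega+k\Theta/8$. Hence $k\Theta\le8\omega$. Including the additional gates, the total weight is at most $\omega+2k\Theta/8\le3\omega$. ∎

**Definition 4.5** (Terminal slab). A slab with window $I$ is *terminal of weight* $\omega$ if there are an open set $U\subset S$ and an increasing Lipschitz bijection $G\colon\bar S\to I$ with the following properties.

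- Every closed interval $V\subset\bar S$ with $V\not\subset U$ satisfies $\nu(V)\le\omega|V|$.
- We have $\eta/2\le G'\le1$ almost everywhere. Unless $\rho\le3\delta$, the slope on $U$ is a constant at most $2\eta$.

**Lemma 4.6.** *After recording some pairs with values in $I$, a terminal slab of weight $\omega$ reduces to finitely many gates and jobs with the following properties.*

1. *Their windows $I'$ satisfy $8\delta\le|I'|\le\ell/2$. There are none if $\rho\le3\delta$.*
2. *The gate weights $\omega'$ satisfy $\omega'\le10^6\omega$ and $\sum\omega'\chi_{300I'}\le10^{10}\omega\chi_I$.*
3. *The jobs satisfy $\sum(\text{rate})\,\chi_{I'}\le C\omega\chi_I$.*
4. *The points recorded here with a value in a given interval of length $\delta$ have measure at most $C\omega\delta$.*

*Proof.* We use a Whitney decomposition. Let $\mathcal W$ consist of the maximal closed dyadic intervals $W$ with $|W|\ge16\delta/\eta$ and $1000W\subset U$. Considering the dyadic parent of $W$ gives $\nu(3W)\le2000\omega|W|$. Moreover, every point of $900W$ is at distance between $50|W|$ and $2000|W|$ from $\mathbb R\setminus U$. The intervals $900W$ therefore have multiplicity at most $10^4$.

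For $W\in\mathcal W$, create a job with set $E\cap h^{-1}(3W)$, whose window is the image under $G$ of the left third of $3W$. Put $I_W=G(3W)$. Within the interval of length $|W|/2$ immediately to the right of $W$, choose by averaging an open interval $S_W$ with
$$|S_W|=100|I_W|,\qquad\nu(S_W)\le4\nu(3W)|S_W|/|W|.$$
Create the gate $(h,S_W,E\cap h^{-1}(S_W))$ with window $I_W$. Its weight is at most $8\cdot10^5\omega$, and $300I_W=G(900W)$. This proves (1)–(3).

Record $(x,G(h(x)))$ for all $x\in E$ with $h(x)\notin\bigcup\mathcal W$. Each such $h(x)$ is within $C\delta$ of $\bar S\setminus U$, and $G^{-1}$ is $2/\eta$-Lipschitz. Hence (4) follows from Definition 4.5.

Let $f_W$ and $g_W$ solve the job and the gate of $W$. Extend $G$ by constants, and set
$$u_W=\max\{f_W,\ g_W,\ h-\max(3W)+\max I_W\},\qquad g=\min\Big\{G\circ h,\ \min_Wu_W\Big\}.$$
We have $u_W\ge G\circ h$ unless $\min(3W)<h<\sup S_W$. Thus $g$ maps into $I$ and has the correct boundary values.

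Let $x\in E$. If $g(x)=u_W(x)<G(h(x))$, then $x$ belongs to the job of $W$, and the third term of $u_W(x)$ is at most $\min I_W$. Hence $g(x)$ is either $f_W(x)$, or $g_W(x)$ with a value in the interior of $I_W$. Suppose next that $g(x)=G(h(x))$ and $h(x)\in W\in\mathcal W$. Then $u_W(x)=f_W(x)\le G(h(x))$, so $g(x)=f_W(x)$. In the remaining case, we recorded the value directly. ∎

The constants in Lemma 4.6(2) do not involve $\eta$. We shall exploit this by arranging that terminal slabs occupy, on a weighted average, a fraction of order $\eta$ of a gate's window. To turn this average into a uniform bound, we introduce small shifts at every generation.

**Definition 4.7** (Cell). A *cell* of generation $n\in\{1,\dots,n_*\}$ is a slab with a weight $0<\omega\le\Theta_n$ such that
$$r_n\le\rho\le3r_n,\qquad\eta\omega\rho\le m\le\omega\rho,$$
and $\nu(V)\le1000\omega|V|$ for every compact interval $V$ containing an endpoint of $S$. Its window is required to satisfy
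$$\eta\rho\le\ell\le\eta\rho+\tfrac18\big((1-2^{-n})\rho-m/\omega\big)_+.\tag{4.4}$$
In particular, $\ell\le\rho/4$.

**Subdivision.** Let $Q$ be a light gate or a cell, of generation $n<n_*$ and weight $\omega$. Identify $S$ with $(0,\rho)$, and put $r=r_{n+1}$. Put $d=r$ for a gate and $d=2^{-n}r_n/16$ for a cell. In both cases, $r\le d\le\rho/32$ and $m\le\omega\rho$.

The *test intervals* are those intervals $[d+2kr,d+(2k+1)r]$, with $k\ge0$ an integer, that lie in $[d,\rho-d]$. In each of them, select a point outside $U(\nu,10\omega)$ if there is one. Since $|U(\nu,10\omega)|\le\rho/5$, at least two points are selected.

A cell may also be cut. A cut of $E$ is *allowed* if its width is at least $50\rho$, its cost $c$ is at most $\varepsilon_1m$, and its sides have measure at most $qm$. If we use one, the *rows* of $Q$ are the slabs $(h,S,E_j)$, with weights
$$\omega_j=\omega\mu(E_j)/m\in[\omega/100,\ q\omega].$$
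In each row, keep the points already selected. In each remaining test interval, select a point outside $U(h_*(\mu|_{E_j}),10\omega)$ if there is one.

If $Q$ is not cut, it is its own only row, and $c=0$. The total weight $\omega^+$ of the rows satisfies
$$\omega^+-\omega=\omega c/m\le c/(\eta\rho).\tag{4.5}$$

The selected points divide each row into *pieces*. The first and last are *end pieces*, and the others are *interior*. An interior piece is *short* if its endpoints lie in consecutive test intervals, and *long* otherwise. We write $\rho'$ and $m'$ for the length and mass of a piece, and $\omega'$ for the weight of its row.

Short pieces have $r\le\rho'\le3r$. By Lemma 2.4, a piece containing $k$ test intervals without selected points has $m'\ge5\omega kr$. Its length is at most $(2k+3)r$, or $d+(2k+3)r$ for an end piece. Therefore
$$\rho'\le m'/\omega'\ \text{ for long pieces},\qquad\rho'\le m'/\omega'+4d\ \text{ for end pieces}.\tag{4.6}$$

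A short piece with $\eta\omega'\rho'\le m'\le\omega'\rho'$ is a *child* of $Q$, with weight $\omega'$. By Lemma 2.4, it is a cell of generation $n+1$ provided that $\omega'\le\Theta_{n+1}$. A short piece with $m'<\eta\omega'\rho'$ is *thin*. All other pieces are *fast*. Windows will be assigned after the next lemma.

The bound on weights may force a cut in every stage. Nevertheless, the total cost can be kept bounded.

**Lemma 4.8.** *For every cell, allowed cuts can be chosen in it and its descendants so that all descendants of generation $n$ have weight at most $\Theta_n$, and the total cost is at most $110\varepsilon_1\omega\rho$.*

*Proof.* For a weighted slab, put $P=\sqrt{m\omega\rho}$. A cell has $m\le P\le\omega\rho$. By the Cauchy–Schwarz inequality, dividing a row into pieces does not increase the sum of the values $P$. Replacing a cell by its rows multiplies this sum by $1+c/m$.

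Say that a cell *has bound* $x$ if the required choices can be made with total cost at most $\varepsilon_1xP$. Cells of generation $n_*$ are not subdivided, and have bound $100$. Suppose that all cells of generation $(i+1)^2$ have bound $\beta\in[100,104]$, where $i\ge1$. We treat stage $i$.

A cell of weight at most $q^{i+1}$ needs no cut during this stage, so it has bound $\beta$. Call the other cells *heavy*. A heavy cell has
$$100\theta(m)\rho\le100\varepsilon q^i\rho\le\varepsilon_1m.$$
Thus Lemma 2.3 supplies an allowed cut of width $50\rho$, which we call the *standard cut*.

After any allowed cut, the weights are at most $q^{i+1}$. Hence an allowed cut of cost at most $\tau\varepsilon_1m$ gives the bound $\tau+\beta(1+\tau\varepsilon_1)\le\beta+2\tau$. In particular, every cell of this stage has bound $\beta+2$. Fix $\tau=2^{-i}$, and call a heavy cell *cheap* if it has an allowed cut of cost at most $\tau\varepsilon_1m$.

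Let $n$ and $n+1$ both belong to stage $i$. We claim that a bound $\beta+2\tau+x$ for generation $n+1$, with $x\ge0$, implies the bound $\beta+2\tau+x/2$ for generation $n$. Take a heavy cell of generation $n$, and consider its children when it is not cut. If those that are not cheap have $\sum P'\le P/2$, we do not cut, and the claim holds.

Otherwise, let $p$ be the standard cut, of width $w=50\rho$. By averaging, the strip $E\cap\{0<p<w\}$ contains a strip of width $150r_{n+1}$ and mass at most
$$6(r_{n+1}/r_n)\varepsilon_1m\le\tau\varepsilon_1m/100.$$
The children in which this narrow strip has mass greater than $\tau\varepsilon_1m'$ have total mass at most $m/100$. They therefore have $\sum P'\le P/10$.

For each piece of the uncut cell, let $u',c',v'$ be its masses in $\{p\le0\}$, $\{0<p<w\}$ and $\{p\ge w\}$. In every remaining child that is not cheap, the narrow cut has a side of measure greater than $qm'$. Hence children with $\sum P'\ge0.4P$ satisfy $\min\{u',v'\}<m'/100$.

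Now use the standard cut. The subdivisions of its rows refine the uncut subdivision. The new children within an uncut piece thus contribute at most
$$\sqrt{\rho'}\big(\sqrt{\omega_1u'}+\sqrt{\omega_2v'}\big)+2\sqrt{\omega c'\rho'}$$
to the sum of the values $P$. The first term is at most $(1+\varepsilon_1)P'$. Since $\omega_j\le3\omega/4$, it is at most $1.1\sqrt{3/4}\,P'\le0.96P'$ when $\min\{u',v'\}<m'/100$. The sum over all pieces is therefore at most
$$(1+\varepsilon_1-0.016+2\sqrt{\varepsilon_1})P\le0.99P.$$
The cell has bound $1+0.99\beta\le\beta$, and the claim follows.

Apply the claim $2i$ times, starting from $x=2$. Generation $i^2$ then has bound $\beta+4\cdot2^{-i}$. Downward induction on $i$ keeps $\beta\le104$ and gives every cell the bound $106$. ∎

For each light gate, fix these choices for all its children. We call the result its *tree*. By (4.5), a cut increases the *area* $\omega\rho$ by at most $c/\eta$. Lemma 4.8 thus gives the following.

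> **Area bound.** In the tree below a light gate or cell, the thin and fast pieces have total area at most $2\omega\rho$, each being counted with the weight of its row. The cells of any one generation also have total area at most $2\omega\rho$.

**Windows and shifts.** In a row of $Q$, give each short piece the window length
$$\eta\rho'+\tfrac\lambda8\big((1-2^{-n-1})\rho'-m'/\omega'\big)_+,$$
where $\lambda\in[0,1]$, and give every other piece the length $\eta\rho'$. Children then satisfy (4.4), and all fast pieces have window length $\eta\rho'$. In each row, the ratio of mass to weight is $m/\omega$. By (4.6), the positive parts above therefore sum to at least
$$(1-2^{-n-1})\rho-m/\omega-8d.\tag{4.7}$$

If $Q$ is a cell, then $8d\le2^{-n-1}\rho$. By (4.4) and (4.7), we can choose $\lambda$ in each row so that the windows tile $I$ in order. Then translate all interior windows by a common *shift* $\xi\in[-\eta d/2,\eta d/2]$, adjusting the end windows. These keep lengths between $\eta\rho'/2$ and $2\eta\rho'$. By Lemma 4.3, the cell reduces to its pieces and, if it is cut, two gates.

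If $Q$ is a gate, take $\lambda=1$ and discard the end pieces. By (4.7), the remaining windows have total length between $5\ell$ and $25\ell$. Each has length at most $3\ell/4$. Place them consecutively from $a-\ell/2+\xi$, where the *shift* $\xi$ lies in $[-\ell/2,\ell/2]$. They cover $I$. Gluing their solutions and truncating to $I$ solves the gate.

The following slabs are terminal, by Lemma 2.4 and Definition 4.7.

- A fast piece is terminal of weight $1000\omega$, with $U$ its whole interval and $G$ affine.
- A cell of generation $n_*$ is terminal in the same way, with $1000$ times its own weight.
- A thin piece reduces to three terminal slabs, as follows. For its measure $\nu'$, the set $U'=U(\nu',16\eta\omega')$ has measure less than $\rho'/8$. Divide the piece at two points outside $U'$, at distances in $[\rho'/8,\rho'/4]$ from its two ends. Treat the outer parts as fast pieces, with slope $\eta$ and weight $1000\omega$. The middle part receives the rest of the window and has weight $16\eta\omega'$. On it, take $G'=\eta$ on $U'$ and a constant slope elsewhere. This slope lies in $[\eta,1]$, because the window has length at most $\rho'/4$.

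Every terminal slab has window length at least $\eta\delta/8$.

**Charges.** A terminal slab of weight $\omega$ and window $I$, other than a cell of generation $n_*$, has *charge* $\omega\chi_I$. A cut of cost $c$ in a cell with window $I$ has charge $c(\eta\ell)^{-1}\chi_{300I}$.

We *assign to* $Q$ the charges arising from its interior thin and fast pieces, and those arising from the end pieces and cuts of its children. Every charge is assigned exactly once.

**Lemma 4.9.** *Let $Q$ be a light gate or a cell of generation $n<n_*$, with its window and tree fixed. There are functions $\pi_Q$ and $Z_{Q,\xi}$ on $\mathbb R$ with the following properties, where $\pi=0$ for cells of generation $n_*$.*

1. *For a uniformly distributed shift $\xi$ and $T\ge2M\omega$, we have $\mathbb E\exp(Z_{Q,\xi}/T)\le\exp(\pi_Q/T)$ pointwise.*
2. *If the shift is $\xi$, then $Z_{Q,\xi}$ is at least the sum of the functions $\pi_{Q'}$ of the children and the charges assigned to $Q$, whatever the later shifts are.*
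3. *Both functions are $C\omega/r_{n+2}$-Lipschitz.*
4. *If $Q$ is a gate, then $\pi_Q\le10^9\eta\omega\chi_{300I}$, and the charges in its tree have total integral at most $10^9\eta\omega\ell$.*

*Proof.* Set the shift of $Q$ to zero, and modify the charges assigned to it as follows. Enlarge each end window of a child to its greatest extent over all shifts of that child. Multiply each cut charge by $1+M$. Finally, replace every indicator $\chi_V$ by $(1-\operatorname{dist}(\cdot,V)/(\eta r_{n+2}))_+$. Let $e_Q$ be the sum. Starting with $Y=0$ in generation $n_*$, define
$$\widetilde Y_Q=2e_Q+\sum_{Q'\text{ child}}Y_{Q'},\qquad Y_Q=\mathbb E\,\widetilde Y_Q(\cdot-\xi).$$

By induction, $\widetilde Y_Q$ is supported within $120r$ of the interior windows. For a cell, these are at distance at least $\eta d\ge6000r$ from the ends of $I$, so $Y_Q$ vanishes outside the interior of $I$. For a gate, $Y_Q$ vanishes outside $300I$.

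We next estimate integrals. Smoothing at most doubles the integral of an indicator. Since $1000\omega\le10^5\omega'$, the modified charges from a thin or fast piece have integral at most $4\cdot10^5\eta$ times its area. By Lemma 4.8, all modified cut charges in the tree have total integral at most
$$301(1+M)\eta^{-1}\cdot110\varepsilon_1\omega\rho\le\eta\omega\rho.$$
The area bound now gives
$$\int Y_Q\le10^7\eta\omega\rho.\tag{4.8}$$

At a given point, at most $24$ terms of $e_Q$ arising from terminal slabs are non-zero. Indeed, there are at most two rows, three nearby windows in each, and four terms for each window. These terms have height at most $1000\omega$. At most $10^3/\eta$ cut terms are non-zero, each of height at most $(1+M)\varepsilon_1\omega/\eta^2$. Thus $e_Q\le10^5\omega$.

For a child, (4.8) and (4.4) give $\int Y_{Q'}\le10^7\omega\ell'$. If $Q$ is a cell, the children in one row whose windows meet an interval of length $\eta d$ have total window length at most $2\eta d$. Averaging gives $Y_Q\le10^8\omega$ for every cell. Applying this to the children, we get $\widetilde Y_Q\le M\omega$ for both cells and gates.

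Put $\psi_\omega(y)=M\omega\log(1+y/(M\omega))$, and define
$$\pi_Q=\psi_{\omega^+}(Y_Q),\qquad Z_{Q,\xi}=\psi_{\omega^+}\big(\widetilde Y_Q(\cdot-\xi)\big).$$
Since $T\ge M\omega^+$, the function $\exp(\psi_{\omega^+}(y)/T)$ is concave in $y$. Jensen's inequality proves (1).

The function $(\omega,y)\mapsto\psi_\omega(y)$ is concave and homogeneous of degree one, hence superadditive. For $y\le M\omega$, it satisfies $\partial_y\psi\ge1/2$ and $0\le\partial_\omega\psi\le M$. At each point, at most one $Y_{Q'}$ in each row is non-zero. Therefore
$$\psi_{\omega^+}(\widetilde Y_Q)\ge e_Q+\sum_{Q'}\psi_{\omega'}(Y_{Q'})\ge e_Q+\sum_{Q'}\Big(\pi_{Q'}-M\big((\omega')^+-\omega'\big)\chi_{I'}\Big).$$
By (4.5), the factor $1+M$ in $e_Q$ covers the subtracted terms. Translating by $\xi$ proves (2).

The function $e_Q$ is $C\omega/r_{n+2}$-Lipschitz by the count above. So is each $Y_{Q'}$, being zero or the average of a function bounded by $M\omega$ over an interval of length at least $\eta r_{n+2}$. This gives (3). For a gate, the shift ranges over an interval of length $\ell=\rho/100$. Hence (4) follows from (4.8) and $\psi_\omega(y)\le y$. ∎

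*Proof of Theorem 1.2.* If $L(X)>0$, the function in Proposition 1.1 shows that $\operatorname{ObsDiam}(A;-1/2)\ge L(X)\mu(A)/2$ for all $A$. This proves the first inequality. Both sides of the second inequality scale in the same way with the metric. It is therefore enough to prove $L(X)\ge1/C$ under (4.1).

**Step 1: the construction.** We build a binary tree of jobs, called *blocks*, starting from $(X,[0,1])$. At each step, we process a pending block, light gate, cell or terminal slab whose window is longest. Every new gate is immediately reduced to light gates by Lemma 4.4.

- A terminal slab is processed by Lemma 4.6. A resulting job whose window is not contained in $[0,1]$ is solved by a constant outside $[0,1]$. The other jobs wait to be collected.
- A block with window $I$ first collects every waiting job whose window contains $I$ and has its midpoint in $I$. It adds their sets to its own set $A$, so that its solution also solves them. If $\ell<4\delta$, we record $A\times\{\min I\}$ and solve it by a constant.
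- For a block with $\ell\ge4\delta$, we then take a cut of width $100\ell$ and cost at most $200\theta(\mu(A))\ell$. We use Lemma 2.3 if it applies, and $p\equiv50\ell$ otherwise. We divide $I$ in proportion to the measures of the sides, or equally if both are zero, and apply Lemma 4.3(3). The new blocks have lengths in $[\ell/4,3\ell/4]$.
- A light gate or cell of generation less than $n_*$ is subdivided as above, with its shift chosen by the following rule.

Let $D_i$ be the sum of $Z_{Q,\xi}-\pi_Q$ over the gates and cells of stage $i$ subdivided so far, and put $T_i=2Mq^i$. By Lemma 4.9(1), we can choose each shift so as to preserve
$$\int_{-1}^2\exp(D_i/T_i)\,dt\le3.\tag{4.9}$$
This is the method of conditional expectations with an exponential estimator (see [11]).

All gates created have $\delta\le\ell\le1$ and weight at most $10^9$, as Lemma 4.4 requires. No object creates a longer window. Along a chain of objects, window lengths shrink by a factor of at most $3/4$ between successive light gates and between successive blocks, and generations increase between consecutive cells. The construction therefore terminates.

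Every waiting job, say with window $J$, is collected by a block of length at least $|J|/8$. Indeed, when the job is created, no block of length at most $|J|$ has been processed. A final block containing the midpoint of $J$ lies in $J$, because $|J|\ge8\delta$. The longest block with these two properties has a parent of length greater than $|J|/2$.

Solving the objects in reverse order gives a 1-Lipschitz function $f$ into $[0,1]$ that is recorded on $X$.

**Step 2: the total weights.** Let $\Lambda$ be the maximum of $3$ and the rates of all blocks after collection. Let $\Gamma$ be the sum of all charges, and put
$$\Omega=\sum_{\text{light gates}}\omega\chi_{300I}.$$
Let $\Omega_0$ be the corresponding sum over the gates created by blocks, before their reduction to light gates.

For each $k\ge0$, only boundedly many blocks with length in $(2^{-k-1},2^{-k}]$ have a given point in $300I$. Thus (4.2) gives $\Omega_0\le C\log\Lambda$. Its support is bounded, so $\int\Omega_0\le C\log\Lambda$ as well.

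Every other gate comes from a terminal slab or the cut of a cell. Lemmas 4.3(2), 4.4 and 4.6(2) give
$$\Omega\le10^{11}(\Gamma+\Omega_0).\tag{4.10}$$
Summing Lemma 4.9(2), cancelling the functions $\pi$ of the cells, and using Lemma 4.9(4), we obtain
$$\Gamma\le\sum_iD_i+10^9\eta\,\Omega,\qquad\int\Gamma\le10^9\eta\int\Omega.\tag{4.11}$$
Since $10^{20}\eta=1/10$, the integral inequalities imply $\int\Omega\le C\log\Lambda$.

By the area bound, the light gates and cells of generation $n$ have total weight at most $C\log\Lambda/r_{n+1}$. Lemma 4.9(3) then shows that $D_i$ is Lipschitz with constant
$$H_i=C\,r_{(i+1)^2+1}^{-2}\log\Lambda.$$
Each $t\in[-1,2]$ lies in a subinterval of $[-1,2]$ of length $\min\{1,T_i/H_i\}$ on which $D_i\ge D_i(t)-T_i$. Hence (4.9) gives
$$D_i(t)\le T_i\big(1+\log3+\log\max\{1,H_i/T_i\}\big).$$
By Lemma 4.1, we have $\sum_iD_i\le C\log\Lambda$ on $[-1,2]$. Together with (4.10) and (4.11), this yields
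$$\Gamma+\Omega\le C\log\Lambda\quad\text{on }[-1,2].\tag{4.12}$$

When a block is divided, the rate of each child exceeds that of its parent by the weight of the new gate. Collecting a job adds at most eight times its rate. By Lemma 4.6(3), a block containing $t$ therefore has rate at most $1+\Omega_0(t)+C\Gamma(t)$. It follows that $\Lambda\le C\log\Lambda$, and hence $\Lambda\le C$.

**Step 3: the distribution of $f$.** Let $V\subset[0,1]$ be an interval of length at most $\delta$. Almost every point of $f^{-1}(V)$ is recorded by a final block or a terminal slab. Final blocks have lengths in $[\delta,4\delta)$, so they contribute at most $8\Lambda\delta$.

At almost every $t$, the cells of generation $n_*$ whose windows contain $t$ have total weight at most $\Omega(t)+\Gamma(t)$. This is because the total weight within a tree increases only at cuts, by the amount (4.5). Thus (4.12) bounds $\sum\omega\chi_I$, taken over all terminal slabs, by $C$ almost everywhere on $[-1,2]$.

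Each terminal window meeting $V$ intersects the $\delta$-neighborhood of $V$ in length at least $\eta\delta/8$. These slabs therefore have total weight at most $C$, and Lemma 4.6(4) gives
$$f_*\mu(V)\le C\delta.$$
The constant is independent of $n_*$. Letting $n_*\to\infty$ and applying Lemma 2.1 and Proposition 1.1, we conclude that $L(X)\ge1/C$. ∎

*Proof of Theorem 1.3.* Assertion (2) is Example 3.1. For (1), put $m_j=8K2^{-j}\varphi(2^{-j})$ for $j\ge0$. The assumptions on $\varphi$ give $m_j/4\le m_{j+1}\le m_j/2$.

If $\mu_X(A)\ge m_j$, the normalized measure on $A$ gives mass at most $1/8$ to every ball of radius $2^{-j}$. Lemma 2.5 then gives $\operatorname{ObsDiam}(A;-1/2)\ge c_X2^{-j}$. Consequently,
$$\theta_X(m_j)\le16Kc_X^{-1}\varphi(2^{-j}),\qquad\theta_X(1)\le c_X^{-1}\max\{1,16K\varphi(1)\}.$$
If the Dini integral of $\varphi$ is finite, then
$$\int_0^{m_0}\theta_X(m)\,\frac{dm}m\le(\log4)\sum_{j\ge0}\theta_X(m_j)<\infty.$$
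Theorem 1.2 now gives $L(X)>0$. ∎
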